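# The Optimal Total Variation Error and Number of Steps for Sampling with Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models map noise to data in one evaluation and can be iterated to refine the sample. Chen, Zhang, Oertell and Sun (2025) bounded the total variation error of this procedure when the target is log-smooth and self-consistency holds approximately. We determine how far their guarantee can be improved by any sampler. Their smoothing error $\sqrt{dL\epsilon_{\rm cm}}$ can be reduced to $d^{1/6}L^{1/3}\epsilon_{\rm cm}^{2/3}$ and no further, while the error that accumulates across noise levels is unavoidable. For the Ornstein–Uhlenbeck and variance exploding processes, this gives the minimax error up to absolute constants. For every fixed $N$, we also find, up to logarithmic factors, the training accuracy needed for sampling in $N$ adaptive rounds. With the Ornstein–Uhlenbeck process and constant accuracy, the best error falls from $1-o(1)$ to its optimal order after $(1+o(1))\log_2\log d$ rounds. The round lower bound holds even for well-conditioned product targets and polynomially many parallel queries.

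## 1 Introduction

Diffusion models generate data through many denoising steps. A consistency model (Song et al., 2023) replaces these steps with a learned map from any point of a probability flow trajectory to its origin. Training enforces *self-consistency*: neighboring points of a trajectory should receive nearly the same output. The map is then applied once, or several times with fresh noise in between.

Chen et al. (2025) analyzed this sampler without any Lipschitz condition on the consistency function. Suppose the self-consistency error is $\epsilon_{\rm cm}$ on each cell of a time partition with spacing $\Delta\tau$, and the target is $L$-log-smooth on $\mathbb R^d$. Their Theorem 3 bounds the total variation (TV) error, after a final Gaussian perturbation, by an accumulation term plus a smoothing term. The smoothing term is at least $2\sqrt{dL\epsilon_{\rm cm}}$ for every schedule. They leave lower bounds for multistep sampling open.

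We ask whether either term is necessary, and whether a different algorithm could use fewer steps. Three obstacles arise.

**The sampler is unrestricted.** It may compare outputs at different times, estimate scores from them, or correct a bias. An example on which the usual sampler fails is not enough.

**Self-consistency is a local constraint.** A hard model cannot merely be close to the true consistency function. Its error must change slowly along trajectories, on every cell of the partition.

**One query is very informative.** A single evaluation of the exact consistency function at a high noise level gives an almost perfect sample. Any need for more steps must come from the small permitted error.

### 1.1 Our contributions

Write $\epsilon=\epsilon_{\rm cm}/\Delta\tau$. Our bounds apply to a family of forward processes. For the Ornstein–Uhlenbeck (OU) process they read as follows.

**Theorem 1 (informal, see Corollary 1).** *The smallest worst-case TV error of any sampler is of order*
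$$\min\{1,\ \epsilon+d^{1/6}L^{1/3}\epsilon_{\rm cm}^{2/3}\}.$$
*For $L=1$ and a fine partition, sampling in $N$ rounds is possible exactly when $\epsilon\lesssim d^{-1/(2^{N+2}-4)}$, up to logarithmic factors. For small constant $\epsilon$, $(1+o(1))\log_2\log d$ rounds are necessary and sufficient.*

**The optimal error.** We express the error as an integral over noise levels. The usual multistep sampler attains the upper bound. The lower bound applies even when the entire model is known and is a linear map.

**The optimal number of steps.** One, two and three rounds require accuracy about $d^{-1/4}$, $d^{-1/12}$ and $d^{-1/28}$. Each additional step therefore tolerates models that defeat every algorithm with fewer rounds. This contrasts with the Wasserstein analysis of Chen et al. (2025), which suggests little gain after the second step.

### 1.2 Related work

The closest work is Chen et al. (2025), whose assumptions and KL recursion we use. Lyu et al. (2023) give Wasserstein and TV guarantees under Lipschitz assumptions. Jain et al. (2025) obtain KL guarantees in logarithmically many steps from the two-time flow map of a Lipschitz score estimate. Spagnoletti et al. (2026) prove Wasserstein bounds under stability assumptions. Sabour et al. (2025) give a Gaussian example on which the usual multistep sampler deteriorates. We know of no earlier lower bound for all samplers in the setting studied here.

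More is known for score oracles. Xun and Price (2026) prove query lower bounds by making the oracle uninformative away from typical points. Kou and Wang (2026) bound the number of parallel rounds by placing blocks of coordinates behind successive tests. We borrow both ideas. The new task is to hide each block while preserving self-consistency and log-smoothness. Giapitzakis et al. (2026) obtain a square-root-logarithmic accumulation of score error under a Poincaré inequality. Our variance exploding rate has a similar form, for a different oracle and target class.

The exponent $2/3$ is familiar from comparisons of TV and Wasserstein distance for twice differentiable densities (Chae and Walker, 2020). We also use the integrated Bochner identity (Bakry et al., 2014), and Riesz products with their classical test functions (Zygmund, 1959).

## 2 Preliminaries

**Forward process.** Let $x_t\mid x_0\sim\mathcal N(\alpha_tx_0,\sigma_t^2I_d)$ with $x_0\sim P$. We use the noise level $s=\sigma_t/\alpha_t$ and the rescaled state $y=x_t/\alpha_t$, and write $t(s)$ for the time at which level $s$ is reached. Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$. The marginal at level $s$ is $P_s=P*\phi_s$, with density $p_s$. The probability flow ODE becomes
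$$\frac{dy_s}{ds}=-s\nabla\log p_s(y_s).$$
If $y_0\sim P$, then $y_s\sim P_s$.

**Consistency models.** The consistency function is defined by $f(y_s,s)=y_0$. For the target $\mathcal N(0,\rho^2)$ it equals
$$f_\rho(y,s)=\frac{\rho\,y}{\sqrt{\rho^2+s^2}}.$$
A model $\hat f$ is given at the training levels $0=\ell_0<\dots<\ell_M=s_{\max}$, where $t(\ell_i)=i\Delta\tau$.

**Multistep sampling.** Choose $r_1,\dots,r_N\in(0,s_{\max}]$ and a smoothing width $r_{N+1}>0$. For $j\le N$, let $\bar r_j$ be the smallest training level that is at least $r_j$. With independent standard Gaussian vectors $Z_j$, the sampler computes
$$X_0=0,\qquad X_j=\hat f(X_{j-1}+\bar r_jZ_j,\bar r_j),\qquad Y=X_N+r_{N+1}Z_{N+1}.\tag{1}$$

**Performance metric.** A general sampler knows the forward process and all numerical parameters, but accesses $P$ only through $\hat f$. Its error is the supremum of $\mathrm{TV}(\mathrm{Law}(Y),P)$ over pairs $(P,\hat f)$ satisfying Assumptions 1 and 2 below.

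Let $\mathcal E_\infty$ be the infimum of this error over samplers that see all of $\hat f$. Let $\mathcal E_{N,q}$ be the infimum over randomized samplers that make at most $q$ evaluations in $N$ rounds. Query points and levels may depend arbitrarily on earlier rounds, and computation is unlimited.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Main results

The first two assumptions are those of Theorem 3 of Chen et al. (2025).

**Assumption 1 (model).** $\hat f(y,0)=y$, and along the probability flow with $y_0\sim P$,
$$\mathbb E\|\hat f(y_{\ell_{i+1}},\ell_{i+1})-\hat f(y_{\ell_i},\ell_i)\|^2\le\epsilon_{\rm cm}^2\qquad(0\le i<M).$$

**Assumption 2 (target).** $P$ has a positive density $p$, $\nabla\log p$ is $L$-Lipschitz, and $\mathbb E_P\|x\|^2\le R^2$.

**Assumption 3 (forward process).** The function $t$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $t(0)=0$ and $t'>0$. Moreover, $t'(s)/s$ is nonincreasing, $s^2t'(s)$ is nondecreasing, and for every $r>0$,
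$$K(r):=\max\Big\{1,\ \sup_{0<s\le r}\frac{t(s)}{s\,t'(s)}\Big\}<\infty.$$

Assumption 3 holds for the OU process ($t=\frac12\log(1+s^2)$) and the variance exploding process ($t=s$). It also holds for $t=\arctan s$, $t=s/(1+s)$, and $t=s^b$ with $0<b\le2$.

Throughout, we impose Assumption 3 and take $L\ge1$, $\Delta\tau\le1$, $0<\epsilon\le1/2$, and $LR^2\ge C_0d$ for a large absolute constant $C_0$. The last condition is mild, since no target exists when $LR^2<d$. Define
$$\Lambda=L\sqrt d,\qquad \eta=(\Lambda\epsilon_{\rm cm}^2)^{1/3},\qquad h(s)=\max\{\epsilon\,t(s),\epsilon_{\rm cm}\}.$$

### 3.1 Optimal error in total variation distance

The error is governed by
$$\Psi(r)=\left(\int_0^r\min\Big\{\frac{h(s)}s,\ \Lambda s^2\Big\}^2\,\frac{ds}s\right)^{1/2}.$$
At length scale $s$, the model leaves an uncertainty $h(s)/s$, while smoothness permits features of size at most $\Lambda s^2$. Different scales add in squares.

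**Theorem 2 (upper bound).** *Suppose Assumptions 1 and 2 hold.*

*(a) For every schedule, the output of (1) satisfies*
$$\mathrm{TV}(\mathrm{Law}(Y),P)\le\Big(\frac{R^2}{4r_1^2}+\sum_{j=1}^N\frac{h(r_j)^2}{r_{j+1}^2}\Big)^{1/2}+\frac{\Lambda r_{N+1}^2}2.\tag{2}$$

*(b) For $R\le r\le s_{\max}$, a halving schedule starting at $r$ has error at most $C(\Psi(r)+R/r)$.*

**Theorem 3 (lower bound for all samplers).**
$$\mathcal E_\infty\ge\frac{c}{K(1)}\min\{1,\Psi(R)\}.$$
*The bound is witnessed by two targets sharing one model $\hat f$. One target is Gaussian, and $\hat f$ is its exact consistency function.*

Apart from constants and the initialization term $R/r$, these bounds differ only in the scales above $R$. Those scales do not change the order of the error in either case study.

### 3.2 Lower bound on the number of steps

According to (2), one step can lower the noise level from $r$ to slightly more than $h(r)$. The next theorem shows that no algorithm descends much faster. For $q\ge N\ge1$ and a sufficiently large absolute constant $C$, put
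$$\Gamma=C\,K(R)\sqrt{N\log(qLR^2/\epsilon_{\rm cm})}.$$

**Theorem 4 (lower bound on adaptive rounds).** *Suppose $d\ge\Gamma^2$ and there are numbers*
$$\frac R\Gamma\ge r_0>r_1>\dots>r_N\ge\frac{\Gamma}{\sqrt\Lambda},\qquad r_j\le\frac{\epsilon\,t(r_{j-1})}{\Gamma}\quad(1\le j\le N).\tag{3}$$
*Then $\mathcal E_{N,q}\ge1-1/d$. The hard targets are strongly log-concave product measures. If $r_0\le L^{-1/2}$, their condition number is at most $3$.*

### 3.3 Case studies on multistep sampling

In both case studies we assume $s_{\max}\ge R/\epsilon$, so that training covers enough noise to initialize the sampler.

**Case study 1: the OU process.** Here $K(r)\le1+t(r)$, so $K(1)$ is bounded and $K(R)$ is logarithmic.

**Corollary 1.** *Let $t(s)=\frac12\log(1+s^2)$ and $R\ge1$.*

*(a) $\mathcal E_\infty\asymp\min\{1,\epsilon+\eta\}$, and (1) attains this order.*

*(b) Put $n=2^N-1$ and $B=\log(2R/\epsilon)$. With $N$ steps, (1) attains error at most*
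$$2\sqrt N\Big[\big(\Lambda(\epsilon B)^{2n}\big)^{1/(2n+1)}+\eta\Big].$$
*Conversely, if $d\ge\Gamma^2$ and $\epsilon\ge4\Gamma^4\Lambda^{-1/(2n)}$, then $\mathcal E_{N,q}\ge1-1/d$.*

*(c) Let $d\to\infty$ with $L=1$, $R^2=C_0d$, $\Delta\tau=1/d$, $\epsilon\ge1/\log d$ and $q=d^{O(1)}$. Then $\mathcal E_{N,q}\ge1-1/d$ for*
$$N\le\log_2\log d-\log_2\log\log d-O(1),$$
*whereas (1) attains the optimal order $\epsilon$ within $\log_2\log d+\log_2\log\log d+O(1)$ steps.*

**Case study 2: the variance exploding process.** Here $K\equiv1$, and all scales between $\sqrt{\epsilon/\Lambda}$ and $R$ contribute equally when the partition is fine.

**Corollary 2.** *Let $t(s)=s$ and $\kappa=\Lambda R^2$.*

*(a) $\mathcal E_\infty\asymp\min\{1,\epsilon\sqrt{\log(\kappa/\epsilon)}+\eta\}$, and (1) attains this order.*

*(b) With $N$ steps, (1) attains error at most $2\sqrt N\,[(\kappa\epsilon^{2N})^{1/(2N+3)}+\eta]$. Conversely, if $d\ge\Gamma^2$ and $\epsilon\ge\Gamma^3\kappa^{-1/(2N)}$, then $\mathcal E_{N,q}\ge1-1/d$.*

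Chen et al. (2025) favor the OU process at equal training error by comparing upper bounds. The corollaries establish such a separation in TV for all samplers. In the regime of Corollary 1(c), the variance exploding process needs $\Omega(\log d/\log\log d)$ rounds, whereas the OU process needs $(1+o(1))\log_2\log d$.

## 4 Technical overview

**A second-order smoothing bound.** Smoothing with width $\sigma$ changes the density by at most $\frac12\sigma^2\|\Delta p\|_1$ in $L^1$. The two terms of $\Delta p/p=\|\nabla\log p\|^2+\Delta\log p$ can each have size $Ld$, but they cancel down to $L\sqrt d$.

**Hiding many scales at once.** Multiplying a Gaussian density by $1+\theta\sin(x/r)$ changes it by about $\theta$ in TV. Trajectories move by only about $\theta r$, and most of this motion occurs near noise level $r$. Perturbations at different scales therefore draw on the error allowances of different training cells. Spreading a perturbation over $d$ coordinates gives the same TV distance with $\sqrt d$ times less curvature, which explains $\Lambda$.

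**Revealing one scale per round.** For Theorem 4, block $j$ of the coordinates carries oscillations at scale $r_j$ with secret signs. Their effect on trajectories is small enough for the model to forget them gradually by level $r_{j-1}$. Below that level, the model answers only at points correlated with the signs of block $j-1$. The sampler must therefore learn the blocks in order.

## 5 Conclusion

In both case studies, multistep sampling followed by Gaussian smoothing attains the minimax TV error. It also tolerates, up to logarithmic factors, as much training error as any sampler with the same number of rounds.

We have not determined the exact error for fixed $N$ below the accuracy threshold. The model in Theorem 4 is also discontinuous, as Assumption 1 allows, and it remains open whether models with a constant Lipschitz bound need fewer rounds.

## A Proof of Theorem 2

We use the following lemma, proved in Appendix E.

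**Lemma 1 (smoothing).** *Under Assumption 2, $\mathrm{TV}(P,P_\sigma)\le\Lambda\sigma^2/2$.*

**Part (a).** We recall the recursion of Chen et al. (2025). Telescoping Assumption 1 along a trajectory gives
$$\|\hat f(\cdot,\bar r_j)-f(\cdot,\bar r_j)\|_{L^2(P_{\bar r_j})}\le\epsilon\,t(\bar r_j)\le2h(r_j).$$
Set $\bar r_{N+1}=r_{N+1}$ and $k_j=\mathrm{KL}\big(P_{\bar r_j}\,\|\,\mathrm{Law}(X_{j-1}+\bar r_jZ_j)\big)$. Convexity gives $k_1\le R^2/(2r_1^2)$.

Applying $f(\cdot,\bar r_j)$ and adding noise maps $P_{\bar r_j}$ to $P_{\bar r_{j+1}}$. The chain rule and the Gaussian KL formula therefore give
$$k_{j+1}\le k_j+2h(r_j)^2/r_{j+1}^2.$$
Pinsker's inequality and Lemma 1 yield (2).

**Part (b).** Since $t'(s)/s$ is nonincreasing, so are $t(s)/s^2$ and $h(s)/s^2$. Hence $h(\sigma)=\Lambda\sigma^3$ has a unique solution $\sigma>0$. If $\sigma\ge r$, then $\Psi(r)=\Lambda r^2/2\ge1/2$ and the claim is trivial.

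Otherwise, take $r_j=2^{1-j}r$ and let $N$ be minimal with $r_{N+1}\le\sigma$. Then $\Lambda r_{N+1}^2/2\le\Psi(\sigma)\le\Psi(r)$. For $j\le N$ and $s\in[r_{j+1},r_j]$ we have $s\ge\sigma/2$, so
$$\min\Big\{\frac{h(s)}s,\Lambda s^2\Big\}\ge\frac{h(s)}{8s}\ge\frac{h(r_j)}{32\,r_{j+1}}.$$
Squaring and integrating over these intervals bounds the sum over $j$ in (2) by $C\Psi(r)^2$. ∎

## B Proof of Theorem 3

Given scales $s_j=4^{-j}s_0$ and a nonnegative vector $a=(a_0,\dots,a_J)$, define
$$D_a(s)=s\sum_{j:\,s_j\ge s}\frac{a_j}{s_j}+\max_{j:\,s_j<s}\frac{a_js_j^2}{s^2},$$
where an empty maximum is zero. The next lemma is proved in Appendix E.

**Lemma 2 (oscillating Gaussians).** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. Let $s_0\le\rho/2$, and let $\theta=(\theta_0,\dots,\theta_J)$ be nonnegative with Euclidean norm $\|\theta\|\le c_0$. On $\mathbb R$, define*
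$$w(x)=\prod_{j=0}^J\big(1+\theta_j\sin(x/s_j)\big),\qquad \nu\propto\phi_\rho\,w.$$

*(a) $|(\log w)''|\le2\sum_j\theta_j/s_j^2$ and $\mathbb E_\nu x^2\le C\rho^2$.*

*(b) If $\sqrt m\|\theta\|\le1$, then $\mathrm{TV}(\nu^{\otimes m},\phi_\rho^{\otimes m})\ge c\sqrt m\|\theta\|$.*

*(c) Every probability flow trajectory of $\nu$ satisfies $\big|\frac d{ds}f_\rho(y_s,s)\big|\le CD_\theta(s)$.*

**Step 1: two targets with one model.** Let $\rho_*=2/\sqrt L$. We use two configurations,
$$(m,\rho)=(d,\rho_*)\qquad\text{and}\qquad(m,\rho)=(1,c_1R).$$
Here $c_1$ is a small absolute constant, and $C_0$ is chosen afterwards, large enough that $c_1R\ge\rho_*$. For $s_0\le\rho/2$, call $a$ *feasible* if
$$\sum_j\frac{a_j}{s_j^2}\le3L\sqrt m,\qquad\int_{\ell_i}^{\ell_{i+1}}D_a(s)\,ds\le3\epsilon_{\rm cm}\quad\text{for all }i.\tag{4}$$
We claim that every feasible $a$ gives
$$\mathcal E_\infty\ge c\min\{1,\|a\|\}.\tag{5}$$

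Apply Lemma 2 with $\theta=c_2a/(\sqrt m\max\{1,\|a\|\})$, where $c_2\le c_0$ is a small absolute constant. Set
$$P=\phi_\rho^{\otimes m}\otimes\phi_{\rho_*}^{\otimes(d-m)},\qquad Q=\nu^{\otimes m}\otimes\phi_{\rho_*}^{\otimes(d-m)}.$$
By Lemma 2(a), both log-densities have Hessian norm at most $L/4+6c_2L\le L$. Both second moments are at most $C(c_1^2R^2+d/L)\le R^2$.

Let $\hat f$ be the consistency function of $P$. It has zero loss under $P$. The flow of $Q$ acts coordinatewise. By Lemma 2(c), along each of its trajectories $\hat f$ changes over a training cell by at most
$$C\sqrt m\int_{\ell_i}^{\ell_{i+1}}D_\theta(s)\,ds\le3Cc_2\epsilon_{\rm cm}\le\epsilon_{\rm cm}.$$
Thus both $(P,\hat f)$ and $(Q,\hat f)$ satisfy the assumptions. A sampler has the same output law for both, so its error is at least $\mathrm{TV}(P,Q)/2$. Lemma 2(b) proves (5).

**Step 2: the smoothing term.** In the first configuration, take $J=0$, $a_0=\min\{1,\eta\}$ and $s_0=\sqrt{a_0/\Lambda}\le\rho_*/2$. Then $a_0/s_0^2=\Lambda$, and
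$$\int_0^\infty D_a(s)\,ds=\tfrac32a_0s_0\le\tfrac32\epsilon_{\rm cm}.$$
Hence $\mathcal E_\infty\ge c\min\{1,\eta\}$.

**Step 3: the accumulation term.** In either configuration, let $s_0=\rho/2$ and $g(s)=t'(s)/s$. For all $j\ge0$, set
$$b_j=\min\{\epsilon t'(s_j),\ L\sqrt m\,s_j^2\}.$$
Let $J$ be the first index at which the second entry attains the minimum. It exists because $g(s)/s\to\infty$ as $s\to0$. With the convention $g(s_{-1})=0$, define
$$a_j=\epsilon s_j\big(g(s_j)-g(s_{j-1})\big)\quad(j<J),\qquad a_J=b_J.$$
Then $0\le a_j\le\epsilon t'(s_j)$ for all $j\le J$.

We verify (4). We have $a_J/s_J^2=L\sqrt m$, and if $J\ge1$,
$$\sum_{j<J}\frac{a_j}{s_j^2}\le\frac43\cdot\frac{\epsilon g(s_{J-1})}{s_{J-1}}\le\frac43L\sqrt m.$$
Telescoping and the monotonicity of $g$ give $\sum_{s_j\ge s}a_j/s_j\le2\epsilon g(s)$. For $s_j<s$, the monotonicity of $s^2t'(s)$ gives $a_js_j^2/s^2\le\epsilon t'(s)$. Thus $D_a\le3\epsilon t'$, and $a$ is feasible.

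For $j<J$ we have $b_j=\sum_{l\le j}4^{l-j}a_l$, and for $j\ge J$ we have $b_j\le16^{J-j}a_J$. Young's convolution inequality gives $\|b\|\le3\|a\|$.

Now put
$$\chi(s)=\min\{\epsilon t'(s),\Lambda s^2,1\},\qquad U^2=\int_0^R\chi(s)^2\,\frac{ds}s.$$
Assumption 3 implies
$$\lambda^{-2}\le\chi(\lambda s)/\chi(s)\le\lambda^2\qquad(\lambda\ge1).\tag{6}$$
In the first configuration, $s_0=L^{-1/2}$ and $b_j\ge\chi(s_j)$ for all $j$. In the second, $s_0=c_1R/2$ and $b_j\ge\chi(s_j)$ whenever $s_j\ge L^{-1/2}$. Every $s\in(0,R]$ is within a constant factor of one of these scales. By (6), $U\le C\|b\|$ in at least one configuration. Combining this with (5) and Step 2,
$$\mathcal E_\infty\ge c\min\{1,\eta+U\}.\tag{7}$$

**Step 4: comparison with $\Psi$.** Define
$$I_0(r)=\int_0^r\min\Big\{\frac{\epsilon_{\rm cm}}s,\Lambda s^2\Big\}^2\frac{ds}s,\qquad I_1(r)=\int_0^r\min\Big\{\frac{\epsilon t(s)}s,\Lambda s^2\Big\}^2\frac{ds}s.$$
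The definition of $h$ and direct integration give, for $r\ge R$,
$$\max\{I_0,I_1\}\le\Psi^2\le I_0+I_1,\qquad\tfrac14\min\{1,\eta\}^2\le I_0(r)\le\tfrac34\eta^2.\tag{8}$$

By (6), $\chi\le CU$ on $(0,R]$. If $CU\ge1$, then (7) proves the theorem. Otherwise $\chi<1$ on $(0,R]$. The part of $I_1(R)$ with $s\le1$ is then at most $K(1)^2U^2$.

If $R>1$, we also have $\chi=\epsilon t'$ on $[1,R]$, since $\Lambda s^2\ge1$ there. Integration by parts, with $2tt'/s^2\le t^2/s^3+t'^2/s$, gives Hardy's inequality
$$\epsilon^2\int_1^R\frac{t(s)^2}{s^3}\,ds\le\epsilon^2t(1)^2+\epsilon^2\int_1^R\frac{t'(s)^2}s\,ds\le K(1)^2\chi(1)^2+U^2.$$
Therefore $\Psi(R)\le CK(1)(\eta+U)$, and (7) completes the proof. ∎

## C Proof of Theorem 4

Let $A^2=C_1\log(qLR^2/\epsilon_{\rm cm})$ for a large absolute constant $C_1$, and put $\gamma=e^{-A^2/128}$. The constant in $\Gamma$ is chosen after $C_1$, so that $\Gamma$ is a large multiple of $K(R)A\sqrt N$.

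**Step 1: the targets.** For $0\le j\le N$, set
$$\rho_j=2\max\{r_j,L^{-1/2}\},\qquad\theta_j=c_0\min\{1,Lr_j^2\},\qquad m_j=\lceil A^2/\theta_j^2\rceil.$$
Then $A\le\sqrt{m_j}\,\theta_j\le2A$. By (3) and $d\ge\Gamma^2$,
$$\sum_jm_j\le CNA^2\max\{1,d/\Gamma^4\}\le d.$$
Choose disjoint blocks of coordinates $\mathcal B_0,\dots,\mathcal B_N$ with $|\mathcal B_j|=m_j$.

Given signs $\xi_i\in\{\pm1\}$, let $P^\xi$ be the product measure in which coordinate $i\in\mathcal B_j$ has density
$$\phi_{\rho_j}(x)\big(1+\xi_i\theta_j\sin(x/r_j)\big).$$
This integrates to one because sine is odd. The remaining coordinates are $\mathcal N(0,4/L)$. Lemma 2 with a single scale applies to each factor, after reflection if $\xi_i=-1$.

By Lemma 2(a), the negative log-density of a coordinate in $\mathcal B_j$ has second derivative between $\frac12\rho_j^{-2}$ and $\frac32\rho_j^{-2}$. This proves $L$-smoothness and the log-concavity claims. Blocks with $r_j>L^{-1/2}$ have $m_j\le CA^2$, so the second moment is at most $CNA^2r_0^2+4d/L\le R^2$.

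**Step 2: a model that forgets each block.** Let $f$ be the consistency function of $P^\xi$, which acts coordinatewise. On $\mathcal B_0$ and the unused coordinates, let $\tilde f=f$. On $\mathcal B_j$ with $j\ge1$, let
$$\tilde f=(1-\lambda_j(s))f+\lambda_j(s)f_{\rho_j},\qquad\lambda_j(s)=\min\Big\{1,\frac{t(s)}{t(r_{j-1})}\Big\}.$$
Along a trajectory, this block of $\tilde f$ equals $y_0+\lambda_j(s)H_j(s)$, where $H_j(s)=f_{\rho_j}(y_s,s)-y_0$ is restricted to $\mathcal B_j$. Lemma 2(c) and integration from $0$ give
$$\|H_j'(s)\|\le CA\min\{s/r_j,\ r_j^2/s^2\},\qquad\|H_j(s)\|\le CAr_j.$$

We also have
$$\lambda_j(s)\min\{s/r_j,\ r_j^2/s^2\}\le K(R)\,\frac{r_j\,t'(s)}{t(r_{j-1})}.$$
For $s\le r_{j-1}$, this follows by bounding the minimum by $r_j/s$ and using $t(s)/s\le K(R)t'(s)$. For $s\ge r_{j-1}$, multiplying by $s^2$ makes the left side constant and the right side nondecreasing, so the inequality persists.

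The product rule and (3) now give $\|(\lambda_jH_j)'\|\le CK(R)A\,\epsilon t'(s)/\Gamma$ almost everywhere. Summing squares over the blocks,
$$\Big\|\frac d{ds}\tilde f(y_s,s)\Big\|\le\frac{\epsilon\,t'(s)}2.$$
So $\tilde f$ changes by at most $\epsilon_{\rm cm}/2$ over each training cell.

**Step 3: refusing atypical queries.** Define
$$G_j=\Big\{y:\ m_j^{-1/2}\sum_{i\in\mathcal B_j}\xi_i\sin(y_i/r_j)\ge A/8\Big\}.$$
If $y\sim P^\xi_s$ with $s\le r_j$, the summands are independent, and each has mean
$$\tfrac12\theta_j\,e^{-s^2/(2r_j^2)}\big(1-e^{-2\rho_j^2/r_j^2}\big)\ge\theta_j/4.$$
For fixed $y$ and independent uniform signs, they have mean zero. Hoeffding's inequality gives
$$P^\xi_s(G_j^c)\le\gamma\quad(s\le r_j),\qquad\Pr_\xi(y\in G_j)\le\gamma\quad(y\text{ fixed}).\tag{9}$$

The hard model is
$$\hat f(y,s)=\begin{cases}\tilde f(y,s)&\text{if }y\in G_j\text{ for every }j\text{ with }r_j\ge s,\\ y&\text{otherwise.}\end{cases}$$
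It satisfies $\hat f(y,0)=y$ and agrees with $\tilde f$ for $s>r_0$.

For $s\le r_0$, we have $\|\tilde f(y_s,s)-y_s\|\le\|y_0\|+2\|y_s\|$. Each coordinate density of $P^\xi$ is at most twice the corresponding Gaussian density. Hence this quantity has $L^4$ norm at most $C\sqrt d\,R\le CLR^2$. By Hölder's inequality and (9),
$$\|\hat f(\cdot,s)-\tilde f(\cdot,s)\|_{L^2(P^\xi_s)}\le CLR^2\big((N+1)\gamma\big)^{1/4}\le\epsilon_{\rm cm}/4.$$
Together with Step 2, this proves Assumption 1 for every $\xi$.

**Step 4: one block per round.** Draw the signs independently and uniformly. For $s>r_k$, the map $\hat f(\cdot,s)$ depends only on the signs in blocks $0,\dots,k$. Indeed, $\lambda_j(s)=1$ for $j>k$, and only the sets $G_j$ with $j<k$ are tested.

Fix a sampler and number its rounds $k=0,\dots,N-1$. Consider a simulated run in which a query $(y,s)$ in round $k$ receives $\hat f(y,s)$ if $s>r_k$, and $y$ otherwise. By induction, the queries of round $k$ depend only on the sampler's randomness and the blocks before $k$. They are therefore independent of the signs in $\mathcal B_k$.

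A simulated answer in round $k$ can be wrong only if $y\in G_k$. By (9) and a union bound, the simulated and true runs, using the same randomness, differ with probability at most $q\gamma$.

The simulated output is independent of the signs in $\mathcal B_N$, so it lies in $G_N$ with probability at most $\gamma$. For some $\xi$, the true output therefore lies in $G_N$ with probability at most $(q+1)\gamma$. Since $P^\xi(G_N)\ge1-\gamma$, its error is at least $1-(q+2)\gamma\ge1-1/d$. ∎

## D Proofs for the case studies

**Part (a) of both corollaries.** Apply Theorem 3, Theorem 2(b) with $r=R/\epsilon$, and (8). It remains to evaluate $I_1$.

For the OU process, $\int_0^\infty t(s)^2s^{-3}ds<\infty$, and the interval $[1/2,1]$ contributes at least $c\epsilon^2$ to $I_1$. Hence $I_1(r)\asymp\epsilon^2$ for $r\ge1$.

For the variance exploding process, $I_1(r)=\epsilon^2\big(\frac14+\frac12\log(\Lambda r^2/\epsilon)\big)$ for $r\ge R$. This has order $\epsilon^2\log(\kappa/\epsilon)$ at both $r=R$ and $r=R/\epsilon$.

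**Upper bounds in part (b).** Let $\delta$ be the expression in square brackets. We may assume $\delta\le1$. Set $\sigma=\sqrt{\delta/\Lambda}$. Since $\delta\ge\eta$, we have $\epsilon_{\rm cm}\le\delta\sigma$.

For the OU process, $\delta\ge\epsilon B$. Choose
$$r_1=R/\epsilon,\qquad r_{j+1}=\max\{(\epsilon B/\delta)^{2^j-1},\sigma\},$$
and note that $t(r_1)\le B$ and $t(s)\le s^2$. For the variance exploding process, $\delta\ge\epsilon$. Choose
$$r_j=\max\{(\epsilon/\delta)^{j-1}R/\delta,\ \sigma\}.$$
In both cases $r_{N+1}=\sigma$, $R/r_1\le\delta$, and $h(r_j)\le\delta r_{j+1}$ for $j\le N$. So (2) is at most $2\sqrt N\delta$.

**Lower bounds in part (b).** For the OU process, $t(s)\ge s^2/4$ on $[0,1]$. Take $r_0=1/\Gamma$ and $r_j=\epsilon r_{j-1}^2/(4\Gamma)$, so that $r_N=(\epsilon/(4\Gamma))^n\,\Gamma^{-n-1}$. For the variance exploding process, take $r_j=(\epsilon/\Gamma)^jR/\Gamma$. In each case the hypothesis on $\epsilon$ gives $r_N\ge\Gamma/\sqrt\Lambda$, and Theorem 4 applies.

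**Corollary 1(c).** For $N\le\log d$, $\Gamma$ is polylogarithmic in $d$, and $\log(4\Gamma^4/\epsilon)=O(\log\log d)$. The lower bound in part (b) thus applies when $2^N$ is below a small constant times $\log d/\log\log d$. Since $r_0\le1=L^{-1/2}$, the hard targets have condition number at most $3$.

For the upper bound, note that $\eta\le\epsilon$ for large $d$, and put $\sigma=\sqrt{\epsilon/\Lambda}$. Use the following schedule.

1. Start with $R/\epsilon$ and then $B$.
2. Take square roots until the level is at most $4$. This takes $\log_2\log\log d+O(1)$ steps.
3. Continue with the levels $2^{-2^k-k}$ for $k=0,1,\dots$. Replace the first one below $\sigma$ by $\sigma$, and use it as the smoothing width. This takes $\log_2\log d+O(1)$ steps.

The squared ratios $t(r_j)^2/r_{j+1}^2$ equal $t(r_j)^2/r_j$ in the second phase and are at most $4^{1-k}$ in the third. They are bounded at the two transitions, so their sum is $O(1)$. The levels at least halve at every step but the last, so $\sum_j\epsilon_{\rm cm}^2/r_{j+1}^2\le C\epsilon_{\rm cm}^2/\sigma^2\le C\epsilon^2$. Thus (2) is $O(\epsilon)$. ∎

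## E Technical lemmas

**Proof of Lemma 1.** Let $V=-\log p$. For a smooth, compactly supported vector field $v$, two integrations by parts give the Bochner identity
$$\mathbb E_P(v\cdot\nabla V-\operatorname{div}v)^2=\mathbb E_P\operatorname{tr}\big((\nabla v)^2\big)+\mathbb E_P\,v^\top\nabla^2V\,v.$$
Approximate $\nabla V$ by mollifying it and cutting it off smoothly between radii $k$ and $2k$. The approximations have uniformly bounded derivatives and uniformly linear growth. They converge almost everywhere, together with their derivatives.

Apply Fatou's lemma on the left and dominated convergence on the right. This gives
$$\mathbb E_P(\|\nabla V\|^2-\Delta V)^2\le L^2d+L\,\mathbb E_P\|\nabla V\|^2\le2L^2d,$$
where we used $\mathbb E_P\|\nabla V\|^2=\mathbb E_P\Delta V\le Ld$.

Since $\Delta p=(\|\nabla V\|^2-\Delta V)p$, we obtain $\|\Delta p\|_1\le\sqrt2\,\Lambda$. The heat equation gives $p_\sigma-p=\int_0^\sigma s\,(\Delta p)*\phi_s\,ds$. Hence $\mathrm{TV}(P,P_\sigma)\le\sqrt2\,\Lambda\sigma^2/4$. ∎

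**Proof of Lemma 2.** Write $\langle\cdot\rangle$ for the average over a period $2\pi s_0$. If $\sum_jn_j4^j=0$ with integers $|n_j|\le2$, then all $n_j$ vanish. Consequently,
$$\Big\langle\prod_jT_j(x/s_j)\Big\rangle=\prod_j\langle T_j(x/s_j)\rangle\tag{10}$$
for trigonometric polynomials $T_j$ of degree at most $2$. In particular, $\langle w\rangle=1$.

Modulo $2\pi s_0$, the Gaussian $\phi_\rho$ has density
$$1+2\sum_{n\ge1}e^{-n^2\rho^2/(2s_0^2)}\cos(nx/s_0)\in[\tfrac12,\tfrac32]$$
relative to the uniform law. So the normalizer $Z=\int\phi_\rho w$ lies in $[\frac12,\frac32]$.

*Part (a).* The first claim follows from
$$\frac{d^2}{dx^2}\log(1+\theta_j\sin x)=-\frac{\theta_j(\sin x+\theta_j)}{(1+\theta_j\sin x)^2}.$$
For the second, split $\mathbb R$ into periods of $w$, each of length at most $\pi\rho$. Since $w\ge0$ and $\langle w\rangle=1$,
$$\int x^2\phi_\rho w\,dx\le\int\sup_{|z-x|\le\pi\rho}z^2\phi_\rho(z)\,dx=C\rho^2.$$

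*Part (b).* For $z_j\ge0$ with $\sum_jz_j\le1$,
$$\operatorname{Im}\prod_j(1+\mathrm iz_j)\ge\sin\Big(\sum_j\arctan z_j\Big)\ge\frac12\sum_jz_j.\tag{11}$$
Assume $\theta\ne0$, and let
$$F(x)=\operatorname{Im}\prod_j\Big(1+\mathrm i\,\frac{\theta_j}{\|\theta\|}\sin(x/s_j)\Big).$$
Then $|F|\le\sqrt e$. By (10) and (11), $\langle F\rangle=0$ and
$$\langle wF\rangle=\operatorname{Im}\prod_j\Big(1+\frac{\mathrm i\,\theta_j^2}{2\|\theta\|}\Big)\ge\frac{\|\theta\|}4.$$
It follows that $\mathrm{TV}(\nu,\phi_\rho)\ge\frac16\langle|w-Z|\rangle\ge\|\theta\|/40$.

Centering and scaling the indicator of an optimal set gives a function $\psi$, with $|\psi|\le1$, whose means under $\nu$ and $\phi_\rho$ are $\|\theta\|/80$ and $-\|\theta\|/80$. The function $\operatorname{Im}\prod_{k=1}^m(1+\mathrm i\psi(x_k)/\sqrt m)$ is bounded by $\sqrt e$. By (11), its means under the two product measures differ by at least $\sqrt m\|\theta\|/80$. This proves (b).

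*Part (c).* We first show that, for all $u>0$ and $y\in\mathbb R$,
$$\big|(\log(w*\phi_u))'(y)\big|\le C\sum_j\frac{\theta_j}{s_j}\,e^{-2u/(3s_j)}.\tag{12}$$

Let $W$ be the product of the factors of $w$ with $s_j\ge u$. For real $y$ and complex $z$ with $|\operatorname{Im}z|\le u$, the bound $|\cos\zeta|\le\cosh1$ on $|\operatorname{Im}\zeta|\le1$ gives
$$|W(y+z)|\le W(y)\exp\Big(2|z|\sum_{s_j\ge u}\frac{\theta_j}{s_j}\Big)\le W(y)\,e^{|z|/u}.\tag{13}$$
For real $z$, exchanging the two points gives $W(y+z)\ge W(y)e^{-|z|/u}$. Therefore
$$cW\le W*\phi_u\le CW,\qquad|(W*\phi_u)'|\le CW\sum_{s_j\ge u}\frac{\theta_j}{s_j}.\tag{14}$$

Telescoping the remaining factors gives $w=W+\sum_{s_j<u}Ww_j$, where
$$w_j(x)=\theta_j\sin(x/s_j)\prod_{l:\,s_j<s_l<u}\big(1+\theta_l\sin(x/s_l)\big).$$
Expand $w_j$ in exponentials $e^{\mathrm i\omega x}$. Every frequency satisfies $|\omega|\ge2/(3s_j)$. The product over $l$ has at most $\log_4(u/s_j)$ factors, so the moduli of the coefficients sum to at most $\theta_ju/s_j$.

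For $k\in\{0,1\}$, shift the contour of $\int W(y+z)e^{\mathrm i\omega(y+z)}\phi_u^{(k)}(z)\,dz$ to $\operatorname{Im}z=u\operatorname{sign}\omega$. The integrand is entire and decays rapidly in the strip. By (13), the integral has modulus at most $CW(y)u^{-k}e^{-|\omega|u}$. Summing over frequencies,
$$\big|((Ww_j)*\phi_u)^{(k)}\big|\le CW\,u^{-k}\,\theta_j\frac u{s_j}\,e^{-2u/(3s_j)}.\tag{15}$$

Because the scales are geometric, the bounds with $k=0$ sum to at most $Cc_0W$. For small $c_0$, (14) then gives $w*\phi_u\ge cW$. Dividing the derivative bounds in (14) and (15) by this lower bound proves (12).

Finally, put $\beta=\rho^2/(\rho^2+s^2)$ and $u=\sqrt\beta\,s$. Gaussian conditioning gives
$$(\nu*\phi_s)(y)=Z^{-1}\phi_{\sqrt{\rho^2+s^2}}(y)\,(w*\phi_u)(\beta y).$$
Since $f_\rho(y,s)=\sqrt\beta\,y$, the Gaussian part of the score cancels along the flow, leaving
$$\frac d{ds}f_\rho(y_s,s)=-s\,\beta^{3/2}\,(\log(w*\phi_u))'(\beta y_s).$$
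Insert (12). A term with $s_j\ge s$ contributes at most $Cs\theta_j/s_j$. A term with $s_j<s$ contributes at most
$$C\,\frac{\theta_js_j^2}{s^2}\Big(\frac u{s_j}\Big)^3e^{-2u/(3s_j)}.$$
The sum $\sum_j(u/s_j)^3e^{-2u/(3s_j)}$ is bounded by an absolute constant, so the total is at most $CD_\theta(s)$. ∎
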